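\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pull}{\mathrm{pull}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\paug}{\phi^{\mathrm{aug}}}
\newcommand{\pavg}{\phi^{\mathrm{avg}}}

\begin{document}
\title{Benign Memorization as Feature Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network trained on completely random labels can learn useful features, provided that its inputs are augmented. \citet{anag} discovered this \emph{benign memorization}, attributed it to a lack of capacity, and left open a theory of how the features are learned. We prove that it occurs in maximum-margin two-layer ReLU networks of unlimited width. Our inputs are isotropic Gaussians with $r$ hidden content dimensions, which augmentation preserves, and $d$ nuisance dimensions, which it scrambles. If $d\gg r^2$, then without augmentation every method performs at chance on a one-shot classification task. With $K\gg d/r$ views per image, the hidden layer of a network fitted to random binary labels solves this task by nearest neighbors. Up to logarithmic factors, $K=d/r$ is where memorization moves from the nuisance to the content, regardless of the number of images. The mechanism is the feature manipulation identified by \citet{shen}, and it operates although the network has the capacity to memorize every view separately.
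\end{abstract}

\section{Introduction}
Neural networks can fit random labels \citep{zhang}, and doing so is the usual example of memorizing without learning. \citet{anag} repeated this experiment with data augmentation, giving all views of an image the same random label. The network still fits the labels. Its hidden representation, however, now supports nearest neighbor classification of the \emph{true} classes, which it has never been shown. Without augmentation the effect disappears. They call the two outcomes \emph{benign} and \emph{malign} memorization. Their explanation is that the augmented data set exceeds the capacity of the network, which rules out malign memorization. They conclude that a better theory of feature learning is needed to understand where the phenomenon comes from. This leaves three questions. Can benign memorization be proved? Does it require limited capacity? How much augmentation does it take?

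Imagine having to remember a coin flip for each of many photographs of birds. One could attach each flip to a speck in the background, or to the plumage of the bird. Backgrounds offer far more details to choose from, so they are the easier option. Now suppose that each bird is shown against a thousand backgrounds. Memorizing specks is still possible, but it has become much more work, whereas memorizing plumage is no harder than before. At some point plumage becomes the easier option. Moreover, since the flips are random, no small set of traits will predict them. One ends up attending to many traits of every bird, and this is what it takes to tell new species apart.

The first half of this story is the idea of \citet{shen} that augmentation is \emph{feature manipulation}. They show that transformed copies of a noise vector act like independent samples. The gradient contribution of the noise is then divided among the copies, and a feature that would have lost the competition with the noise can win it. In their setting the feature predicts the label. We apply the idea where nothing predicts the label, so that the competition is between two ways of memorizing.

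\paragraph{Contributions} We consider $n$ inputs with $r$ content dimensions and $d$ nuisance dimensions. Each input has a random binary label and $K$ views. We study the two-layer ReLU network of least weight norm that fits all views with unit margin.
\begin{enumerate}
\item Without augmentation, and for $d\gg r^2$, no representation helps with one-shot classification of new classes (Theorem~\ref{thm:without}).
\item If $K$ exceeds $d/r$ by a polylogarithmic factor, then nearest neighbors in the hidden layer solve this task with vanishing error, even with polynomially many classes (Theorem~\ref{thm:with}). Malign solutions exist in the same architecture, so limited capacity is not necessary.
\item Up to logarithmic factors, $K=d/r$ is the threshold at which the labels move from the nuisance to the content (Theorem~\ref{thm:transition}). A capacity threshold would grow with the width and shrink with $n$. This one depends on neither.
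\end{enumerate}
The results have the following limits.
\begin{itemize}
\item Training: we describe all nearly optimal solutions of the margin problem. We do not prove that gradient descent finds one.
\item Data and architecture: the data are Gaussian, the network has two layers, and the test classes are new and tightly clustered in content.
\item Intermediate regime: for $1<K\ll d/r$ we show that memorization uses the nuisance, but we do not determine the nearest neighbor accuracy.
\end{itemize}

\paragraph{Related Work} We know of no earlier proof of benign memorization. The closest theory is by \citet{maennel}, who show that under random labels the first-layer weights align with the principal components of the input distribution. Our input covariance is the identity, so it singles out no direction. Analyses of augmentation by \citet{chen}, \citet{mei} and \citet{shen} concern informative labels. Giving each image its own label is a classical form of self-supervision \citep{doso}. For self-supervised objectives, \citet{vonk} prove that augmentation isolates content from style at the population level, and \citet{wen} analyze the training dynamics. We borrow the content model from this line of work. Contrastive objectives explicitly push different images apart, whereas we have a single output and one random bit per image.

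Our proofs use the convex formulation of two-layer networks \citep{bach,wei,chizat}. Dual certificates were used to identify maximum-margin neurons by \citet{morwani}. Lemma~\ref{lem:pull} is a dual form of the small-weight memorization result of \citet{belm}, and its first case adapts their Hermite perturbation. We give a proof because we need the bound for all coefficient vectors.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\sigma(t)=\max(t,0)$ and $L=\log r$. Asymptotics are as $r\to\infty$, and $\tO$ hides powers of $L$. Positive constants $c,C$ may change from line to line.

\section{A mathematical model for benign memorization}
\begin{definition}[Training data]
For $i\in[n]$, independently draw a content $z_i\sim\N(0,I_r)$, a uniform label $y_i\in\{-1,1\}$, and a tuple of nuisances $(\xi_{i1},\dots,\xi_{iK})$ with the law in Assumption~\ref{ass:aug}. The training set consists of the $nK$ views $x_{ik}=(z_i,\xi_{ik})\in\R^{r+d}$, where $x_{ik}$ has label $y_i$.
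\end{definition}
The learner is not told which directions are content: all inputs are multiplied by one hidden Haar orthogonal matrix. Our learning rule and test are unaffected by this matrix, so we omit it except in Theorem~\ref{thm:without}.

\paragraph{Data augmentation} The case $K=1$ is training without augmentation. For $K>1$ the views may be deterministic functions of one another.
\begin{assumption}\label{ass:aug}
The tuple $(\xi_1,\dots,\xi_K)$ is jointly Gaussian, and each $\xi_k\sim\N(0,I_d)$. There is a constant $\kappa\ge1$ such that, for every unit $c\in\R^K$, the covariance $\Sigma_c$ of $\sum_kc_k\xi_k$ satisfies $\|\Sigma_c\|\le\kappa^2$ and $|\tr\Sigma_c-d|\le\kappa\sqrt d$.
\end{assumption}
Independent nuisances satisfy this with $\kappa=1$. So do, with an absolute constant $\kappa$, the views $\xi_k=T_k\xi$ for most choices of $K\le d$ rotations $T_k$ shared by all images (Lemma~\ref{lem:rot}). The assumption strengthens the near-orthogonality that \citet{shen} prove for coordinate permutations. Permutations themselves do not qualify for large $K$, since they fix the all-ones direction.

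\begin{definition}[Probe]
Draw $M$ independent reference images $x'_j=(z'_j,\xi'_j)\sim\N(0,I_{r+d})$, one for each of $M$ new classes. Draw $J\in[M]$ uniformly. The query is
\[
x^*=(z^*,\xi^*),\qquad z^*=\sqrt{1-\tau^2}\,z'_J+\tau g,
\]
where $g$ and $\xi^*$ are fresh standard Gaussians and $\tau\in[0,1]$ measures the variation within a class. The \emph{probe error} of an embedding $\Phi$ is the probability that $J$ is not the unique minimizer of $|\Phi(x^*)-\Phi(x'_j)|$.
\end{definition}

\subsection{Learning algorithm}
Write $\theta=(u,v,b)\in\R^r\times\R^d\times\R$ and $\phi_\theta(z,\xi)=\sigma(u\cdot z+v\cdot\xi+b)$. A network, its embedding and its cost are
\[
f(x)=\sum_ja_j\phi_{\theta_j}(x),\qquad \Phi(x)=\big(\phi_{\theta_j}(x)\big)_j,\qquad B=\frac12\sum_j\big(a_j^2+|\theta_j|^2\big).
\]
The network \emph{fits} if $y_if(x_{ik})\ge1$ for all $i,k$. Let $\OPT$ be the least cost of a fitting network of any width. A network is \emph{$\delta$-optimal} if it fits, is balanced ($|a_j|=|\theta_j|$ for all $j$), and has $B\le(1+\delta)\OPT$.

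Exact minimizers are balanced, and they exist at every width above $nK$ (Lemma~\ref{lem:dual}). At such widths, and for any $\delta>0$, global minimizers of the logistic loss with small enough weight decay are $\delta$-optimal after rescaling. Indeed they are balanced, and their normalized margin tends to the maximum as the weight decay vanishes \citep{wei}. Rescaling does not change the probe error.

Two quantities describe where a network stores the labels:
\[
\nu(f)=\frac{\sum_j|v_j|^2}{\sum_j|\theta_j|^2},\qquad R(f)=\frac1n\sum_{i=1}^ny_i\,\E_{\xi\sim\N(0,I_d)}f(z_i,\xi).
\]
The first is the share of the first layer spent on nuisance. The second is the average margin that remains when each training image receives a fresh nuisance.

\subsection{Capacity plays no role in this model}
Lemmas~\ref{lem:spread}, \ref{lem:pull} and \ref{lem:dual}, applied to the vectors $\xi_{ik}$, show that $nK+1$ neurons with $u=0$ can fit \emph{any} labeling of the views. The embedding of such a network ignores the content, so its probe performs no better than chance. This holds throughout the regime of Theorem~\ref{thm:with}. Malign memorization thus remains feasible, and augmentation only raises its cost.

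\section{Overview of the competition}
This section is heuristic. The proofs are in the appendix. Given signed weights $\alpha_i$ on the images, a unit neuron receives the \emph{pull}
\[
\sum_i\alpha_i\cdot\frac1K\sum_k\phi_\theta(x_{ik}).
\]
When $\alpha$ is the vector of residuals, the pull is the rate at which gradient descent grows the neuron. At a maximum-margin solution only the neurons with the largest pull survive. For intuition take $\alpha=y$.

\subsection{What the content costs \dots}
For a fixed neuron with $v=0$, the pull is a sum of $n$ terms with random signs. Optimizing over $r$ dimensions gives a pull of about $\sqrt{nr}$. The margins must add up to $n$, so memorizing through the content costs about $\sqrt{n/r}$, whatever the value of $K$.

\subsection{\dots\ what the nuisance costs \dots}
For a neuron with $u=0$, averaging over the views divides the fluctuation of each term by $\sqrt K$. Optimizing over $d$ dimensions gives a pull of about $\sqrt{nd/K}$ and a cost of about $\sqrt{nK/d}$. The two costs cross at $K=d/r$.

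Comparing costs does not exclude neurons that mix content with nuisance. For that we take $\alpha$ to be the dual solution of the content-only problem. It is independent of the nuisances, so averaging over views turns $v\cdot\xi$ into a random bias. By strict concavity, a random bias wastes norm.

\subsection{\dots\ and why the embedding does not collapse}
Ignoring the nuisance is not enough, since the embedding could also ignore most of the content. Here the random labels help. Suppose that on a region of noticeable probability, almost all active neurons point near a subspace of polylogarithmic dimension. Such neurons correlate with random labels at the scale $\sqrt n$ instead of $\sqrt{nr}$. A network of cost $\tO(\sqrt{n/r})$ could then not fit the labels in that region. Hence a typical content activates neurons in many independent directions, and an unrelated content is very unlikely to agree with it on all of them.

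\section{Main Results}
\begin{assumption}\label{ass:main}
For some constant integer $p\ge1$, we have $r\le d$, $\;r^{1+1/p}\le n$, and $n,d,K,M\le r^p$.
\end{assumption}
Both assumptions are in force from now on, and constants may depend on $p$ and $\kappa$. An example is $d=r^3$ and $n=M=r^2$, for which the threshold is $K=r^2$.

\begin{theorem}[Random labels without augmentation]\label{thm:without}
Let $K=1$ and $\tau\in[0,1]$. Any procedure that sees the rotated training set, references and query outputs $J$ with probability at most $1/M+Cr/\sqrt d$.
\end{theorem}

\begin{theorem}[Random labels with augmentation]\label{thm:with}
There is a constant $C$ such that the following holds if $K\ge(d/r)L^C$ and $\delta,\tau\le L^{-C}$. With probability $1-o(1)$ over the training set, the embedding of every $\delta$-optimal network, of any width, has probe error at most $4/\log r$.
\end{theorem}

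\begin{theorem}[Location of the transition]\label{thm:transition}
Let $\chi=rK/d$. There is a constant $C$ such that, with probability $1-o(1)$, every $\delta$-optimal network with $\delta\le1$ satisfies:
\begin{enumerate}
\item[(a)] $R(f)\ge1-\tO(\chi^{-1/2})$ and $\nu(f)\le\tO(\chi^{-1/4})+C\sqrt\delta$;
\item[(b)] $|R(f)|\le\tO(\chi^{1/2})$, and $\nu(f)\ge L^{-C}$ if $\chi\le L^{-C}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:without} covers nearest neighbors on the raw inputs and on a network with random weights. When $d\gg r^2$, the accuracy in Theorem~\ref{thm:with} is therefore due to features learned in training.
\end{remark}

\begin{remark}
The labels cannot be arbitrary in Theorem~\ref{thm:with}'s proof. If they were $\mathrm{sign}(e\cdot z_i)$ for a fixed $e$, then two neurons with directions $\pm e$ would fit them while discarding the rest of the content. It is the difficulty of the random task that forces a rich embedding.
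\end{remark}

\appendix
\section*{Appendix}
Throughout, $r$ is sufficiently large. ``With high probability'' (w.h.p.) means with probability at least $1-r^{-A}$, where the constant $A$ can be prescribed at the price of larger constants $C$.

\section{Concentration tools}
We use Hoeffding's inequality and the following standard facts.
\begin{enumerate}
\item[(F1)] An $\ell$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $\lambda\ell$ with probability at most $2e^{-\lambda^2/2}$. If $Y\sim\N(0,\Sigma)$, then $\big||Y|^2-\tr\Sigma\big|\le2\|\Sigma\|_F\sqrt t+2\|\Sigma\|t$ with probability at least $1-2e^{-t}$ \citep{blm}.
\item[(F2)] A polynomial $Q$ of degree at most $q$ in Gaussian variables satisfies $\Pr[|Q|>t(\E Q^2)^{1/2}]\le C_q\exp(-c_qt^{2/q})$ \citep[Chapter~6]{janson}.
\item[(F3)] A function of independent Haar matrices in $SO(d)$ that is $1$-Lipschitz for the joint Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$ \citep[Chapter~5]{meckes}.
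\item[(F4)] A set system of VC dimension $h$ has at most $\sum_{j\le h}\binom Nj\le(N+1)^h$ traces on $N$ points \citep{sauer}. If it has at most $\Pi$ traces on any $2n$ points, then its frequencies in $n$ independent samples are uniformly within $t$ of the probabilities, except with probability $4\Pi e^{-nt^2/8}$ \citep{vc}.
\end{enumerate}

\begin{lemma}[Net bound]\label{lem:net}
Let $C_0$ be a constant and $1\le q\le r^{C_0}$. Let $X_t$ be indexed by a subset of the unit ball of $\R^q$, with $\Pr[|X_t|>\lambda s(t)]\le2e^{-\lambda^2/2}$ for all $t$ and $\lambda>0$. Suppose that $s$ is $r^{C_0}$-Lipschitz and that w.h.p. so is $t\mapsto X_t$. Then w.h.p. $|X_t|\le C\sqrt{qL}\,s(t)+r^{-C_0}$ for all $t$.
\end{lemma}
\begin{proof}
Take a net of mesh $r^{-3C_0-1}$. It has $e^{O(qL)}$ points. Apply a union bound with $\lambda=C\sqrt{qL}$, and pass from any $t$ to its nearest net point.
\end{proof}

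For a bounded nonempty $\mathcal C\subset\R^S$, let $\Rad(\mathcal C)=\E\sup_{F\in\mathcal C}\ip{\epsilon}{F}$, where $\epsilon$ is a uniform sign vector. By Jensen's inequality, deleting coordinates cannot increase $\Rad$. The next lemma is the classical link between this average and shattering.

\begin{lemma}[Few labelings can be fitted]\label{lem:sauer}
If $\Rad(\mathcal C)<|S|/4$, then the fraction of $y\in\{-1,1\}^S$ for which some $F\in\mathcal C$ has $\min_iy_iF_i\ge1$ is at most $e^{-|S|/8}$.
\end{lemma}
\begin{proof}
If these labelings shatter $S'\subset S$, then the restriction of $\mathcal C$ to $S'$ has Rademacher average at least $|S'|$. So $|S'|<|S|/4$. By (F4) and Hoeffding's inequality, the fraction is at most $2^{-|S|}\sum_{j<|S|/4}\binom{|S|}j\le e^{-|S|/8}$.
\end{proof}

\section{Additional notation}
For a balanced network, pick neuron $j$ with probability $a_j^2/B$, and let $\mu$ be the law of $(s,\theta)=(\mathrm{sign}\,a_j,\theta_j/|\theta_j|)$. Then
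\[
f=B\,\E_\mu[s\phi_\theta],\qquad \nu(f)=\E_\mu|v|^2,\qquad
\rho(x,x'):=\frac{|\Phi(x)-\Phi(x')|}{\sqrt B}=\Big(\E_\mu\big(\phi_\theta(x)-\phi_\theta(x')\big)^2\Big)^{1/2}.
\]
Put $\rho_0(z,z')=\rho((z,0),(z',0))$. With $\gamma\sim\N(0,1)$, define three vectors in $\R^n$ by
\[
\paug_\theta(i)=\frac1K\sum_k\phi_\theta(x_{ik}),\qquad
\pavg_\theta(i)=\E_\gamma\,\sigma(u\cdot z_i+|v|\gamma+b),\qquad
\phi^0_\theta(i)=\sigma(u\cdot z_i+b).
\]
For a family $G=(g_1,\dots,g_N)$ in $\R^D$ and $\alpha\in\R^N$, let
\[
\pull_G(\alpha)=\max_{|w|^2+b^2\le1}\Big|\sum_i\alpha_i\sigma(w\cdot g_i+b)\Big|.
\]

\section{Geometry of the augmented data}
\begin{lemma}[Rotated views]\label{lem:rot}
Let $T_1,\dots,T_K$ be independent Haar matrices in $SO(d)$, with $K\le d$. With probability at least $1-e^{-d}$ over these matrices, the tuple $(T_k\xi)_k$ with $\xi\sim\N(0,I_d)$ satisfies Assumption~\ref{ass:aug} with an absolute constant $\kappa$.
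\end{lemma}
\begin{proof}
Let $T_c=\sum_kc_kT_k$, so that $\Sigma_c=T_cT_c^\top$. For unit $c,w,w'$, the functions $w^\top T_cw'$ and $\|T_c\|_F$ are $1$-Lipschitz in $(T_k)$. The first has mean zero. The second has second moment $d$, hence mean $\sqrt d+O(1)$. Take $1/6$-nets of the three spheres, which have $e^{O(d)}$ points. By (F3), with the stated probability, $|w^\top T_cw'|\le C$ and $|\|T_c\|_F^2-d|\le C\sqrt d$ on the nets. These are bounds on a trilinear form and on the quadratic form $\|T_c\|_F^2-d|c|^2$, so they extend to the spheres at the cost of a factor $2$.
\end{proof}

Call a family $G$ in $\R^D$ \emph{spread} if $r\le D\le r^p$, $N\le r^{2p}$, and every $c\in\R^N$ with $h\le D/L^2$ nonzero entries satisfies
\begin{equation}\label{eq:rip}
\Big|\,\big|\textstyle\sum_ic_ig_i\big|^2-D|c|^2\Big|\le C\sqrt{DhL}\,|c|^2.
\end{equation}

\begin{lemma}[Spread families]\label{lem:spread}
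W.h.p. the families $Z=(z_i)$ and $\Xi=(\xi_{ik})$ are spread, and $\sum_i(u\cdot z_i)^2\le9n|u|^2$ for all $u$. Every spread family satisfies
\begin{equation}\label{eq:tail}
\sum_i(w\cdot g_i)^2\,\mathbf 1\{|w\cdot g_i|>3L\}\le2D\qquad\text{for all }|w|\le1.
\end{equation}
\end{lemma}
\begin{proof}
Fix a unit $c$. For either family, Assumption~\ref{ass:aug} and independence across images show that $\sum c_ig_i$ is Gaussian, with covariance of norm at most $\kappa^2$ and trace within $\kappa\sqrt D$ of $D$. Apply (F1) with $t=ChL$. A union bound over $h$, the at most $N^h$ supports, and $1/4$-nets of size $9^h$ gives \eqref{eq:rip}. The bound on $\sum_i(u\cdot z_i)^2$ is the usual norm bound for an $n\times r$ Gaussian matrix with $n\ge r$.

By \eqref{eq:rip}, any set of at most $h_0=\lfloor D/L^2\rfloor$ indices contributes at most $2D$ to $\sum_i(w\cdot g_i)^2$. Since $9L^2h_0>2D$, fewer than $h_0$ indices have $|w\cdot g_i|>3L$. This gives \eqref{eq:tail}.
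\end{proof}
On this event all inputs have norm at most $2\sqrt d$. All processes to which we apply Lemma~\ref{lem:net} are then bounded by, and Lipschitz with constant, $r^{O(p)}$.

\section{Proof of the Main Results}
\subsection{Content, nuisance and richness}\label{app:lemmas}
We state the lemmas here and prove them in Appendix~\ref{app:deferred}. The first two give the cost of memorization.

\begin{lemma}[Every residual pulls some neuron]\label{lem:pull}
There is $\Lambda=L^{O(1)}$, with $\Lambda\ge1$, such that $\pull_G(\alpha)\ge\sqrt D\,|\alpha|/\Lambda$ for every spread family $G$ and every $\alpha$.
\end{lemma}

\begin{lemma}[Certificate]\label{lem:dual}
Let $G$ be any family with $\pull_G(\alpha)>0$ for all $\alpha\ne0$, and let $y\in\{-1,1\}^N$. The least cost $B_G$ of fitting $y$ on $G$ is attained with at most $N+1$ neurons. There is an $\alpha$ with $y_i\alpha_i\ge0$ for all $i$, $\pull_G(\alpha)=1$ and $\ip\alpha y=B_G$. If $G$ is spread, then $|\alpha|\le\Lambda/\sqrt D$ and $B_G\le\Lambda\sqrt{N/D}$.
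\end{lemma}

A network may use only the content or only the nuisance. Hence w.h.p. every $\delta$-optimal network with $\delta\le1$ satisfies
\begin{equation}\label{eq:cost}
B\le(1+\delta)B_Z\le2\Lambda\sqrt{n/r},\qquad B\le2B_\Xi\le2\Lambda\sqrt{nK/d}.
\end{equation}
The next lemma is the feature manipulation step.

\begin{lemma}[Augmentation dilutes the nuisance]\label{lem:dilute}
Let $\alpha\in\R^n$ be such that $(\alpha,Z)$ is independent of $\Xi$. W.h.p., for all unit $\theta$,
\[
|\ip{\alpha}{\paug_\theta-\pavg_\theta}|\le C|\alpha|\sqrt{dL/K}\,\big(|v|+1/r\big).
\]
\end{lemma}

The last two lemmas exclude collapse. Set $\eta=\Lambda^{-2}L^{-6}$ and $m=\lceil L^2/\eta^2\rceil$. For a subspace $E\subset\R^r$, let
\[
q_E(z)=\mu\{u\cdot z+b\ge\eta\ \text{ and }\ \dist(u,E)\ge\eta\}.
\]
A balanced network is \emph{rich} if $\Pr_{z\sim\N(0,I_r)}[q_E(z)<\eta]\le1/L$ for every $E$ of dimension at most $m$.

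\begin{lemma}[Random labels force richness]\label{lem:rich}
Suppose $K\ge(d/r)\Lambda^2L^4$. W.h.p. every balanced fitting network with $B\le2\Lambda\sqrt{n/r}$ and $\nu(f)\le\eta^2$ is rich.
\end{lemma}

\begin{lemma}[Rich networks separate contents]\label{lem:sep}
Fix a rich network. Let $z$ and $z'_1,\dots,z'_{M'}$ be independent $\N(0,I_r)$ vectors, with $M'\le r^p$. Then $\Pr[\min_j\rho_0(z,z'_j)\le\eta^3]\le3/L$.
\end{lemma}

\subsection{Proofs of the theorems}
\begin{proof}[Proof of Theorem~\ref{thm:without}]
Let $O$ be the hidden orthogonal matrix, and condition on $J$. Given $(O,x'_J,x^*)$, the rotated training inputs and the other rotated references are independent standard Gaussians. So they and the labels are independent of the pair $(Ox'_J,Ox^*)$, and their law does not depend on $\tau$.

Given its Gram matrix, this pair has a law that does not depend on $\tau$ either. The Gram matrix is $W+H$. Here $W$ is a $2\times2$ Wishart matrix with $d$ degrees of freedom, coming from the nuisances. The matrix $H$ comes from the contents, is independent of $W$, and has $\E\|H\|\le\E\tr H=2r$.

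The density $\pi$ of $W$ is proportional to $(\det W)^{(d-3)/2}e^{-\tr W/2}$ on the positive definite cone, and its extension by zero is continuously differentiable. For fixed $H$,
\[
\int|\pi(W-H)-\pi(W)|\,dW\le\int|\ip{\nabla\pi}{H}|\,dW=\tfrac12\,\E\big|\tr\big(((d-3)W^{-1}-I)H\big)\big|\le\frac{C\|H\|}{\sqrt d}.
\]
The last step uses that $W^{-1}$ has mean $I/(d-3)$ and entries of variance $O(d^{-3})$. So for every $\tau$, the law of $W+H$ is within $Cr/\sqrt d$ of that of $W$ in total variation. The success probability therefore differs by at most $Cr/\sqrt d$ from its value at $\tau=1$. At $\tau=1$ the observations are independent of $J$, and that value is $1/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
We work on the event of Lemma~\ref{lem:spread}. Let $\alpha$ be the certificate of Lemma~\ref{lem:dual} for $(Z,y)$, chosen as a function of $(Z,y)$ alone. Apply Lemma~\ref{lem:dilute} to $\alpha$ and to $y$.

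\emph{The upper bound on $\nu$.} Since $\pull_Z(\alpha)=1$, every unit $\theta$ satisfies
\[
|\ip{\alpha}{\pavg_\theta}|\le\E\sqrt X,\qquad X=|u|^2+(b+|v|\gamma)^2=1+2b|v|\gamma+|v|^2(\gamma^2-1).
\]
As $\E X=1$, we have $1-\E\sqrt X=\frac12\E(1-\sqrt X)^2$. With probability at least $1/6$, both $|\gamma|\le1/2$ and $b\gamma\le0$. In that case $X\le1-\frac34|v|^2$, so $1-\sqrt X\ge\frac38|v|^2$. Thus $\E\sqrt X\le1-c|v|^4$. Lemma~\ref{lem:dilute} and $|\alpha|\le\Lambda/\sqrt r$ now give
\[
|\ip{\alpha}{\paug_\theta}|\le1-c|v|^4+\varepsilon,\qquad\varepsilon=C\Lambda\sqrt{L/\chi}.
\]
The network fits and $y_i\alpha_i\ge0$, so
\[
B_Z=\ip\alpha y\le\sum_i\alpha_i\frac1K\sum_kf(x_{ik})=B\,\E_\mu\big[s\ip{\alpha}{\paug_\theta}\big]\le(1+\delta)B_Z\big(1-c\,\E_\mu|v|^4+\varepsilon\big).
\]
Therefore $\nu(f)^2\le\E_\mu|v|^4\le(\varepsilon+\delta)/c$, which is the bound on $\nu$ in (a).

\emph{The remaining bounds.} We have $R(f)=\frac Bn\E_\mu[s\ip{y}{\pavg_\theta}]$, while fitting gives $1\le\frac Bn\E_\mu[s\ip{y}{\paug_\theta}]$. By Lemma~\ref{lem:dilute},
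\begin{equation}\label{eq:R}
1-R(f)\le CB\sqrt{\frac{dL}{nK}}\,\Big(\sqrt{\nu(f)}+\frac1r\Big).
\end{equation}
The first bound in \eqref{eq:cost} makes the right side $\tO(\chi^{-1/2})$. This completes (a).

The vector $\pavg_\theta$ depends only on $(u,|v|,b)\in\R^{r+2}$ and has norm at most $5\sqrt n$. By Hoeffding's inequality and Lemma~\ref{lem:net}, w.h.p. $|\ip y{\pavg_\theta}|\le C\sqrt{nrL}$ for all unit $\theta$. The second bound in \eqref{eq:cost} gives $|R(f)|\le C\Lambda\sqrt{L\chi}$. If $\chi\le L^{-C}$ with $C$ large, then $R(f)\le1/2$. The same cost bound in \eqref{eq:R} then yields $\sqrt{\nu(f)}+1/r\ge c/(\Lambda\sqrt L)$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:with}]
Take $C$ large enough that $K\ge(d/r)\Lambda^2L^4$ and that, by Theorem~\ref{thm:transition}(a), both $\tau$ and $\sqrt{\nu(f)}$ are at most $\eta^3/(10L)$. By \eqref{eq:cost} and Lemma~\ref{lem:rich}, with probability $1-o(1)$ every $\delta$-optimal network is rich. Fix such a network, and draw the probe.

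By (F1), a positive semidefinite quadratic form in centered Gaussians exceeds $L^2$ times its mean with probability at most $2e^{-cL^2}$. For each of the $M+1$ probe images $(z,\xi)$, we have $\rho((z,\xi),(z,0))^2\le\E_\mu(v\cdot\xi)^2$, a form with mean $\nu(f)$. Likewise $\rho_0(z^*,z'_J)^2\le\E_\mu(u\cdot(z^*-z'_J))^2$, a form with mean at most $2\tau^2$. So, except with probability $o(1/L)$,
\[
\rho\big((z,\xi),(z,0)\big)\le\eta^3/10\ \text{ for all probe images},\qquad\rho_0(z^*,z'_J)\le\eta^3/5.
\]
Given $J$, the vector $z^*$ is standard Gaussian and independent of $(z'_j)_{j\ne J}$. By Lemma~\ref{lem:sep}, except with probability $3/L$, we have $\rho_0(z^*,z'_j)>\eta^3$ for all $j\ne J$. The triangle inequality gives $\rho(x^*,x'_J)\le0.4\eta^3$ and $\rho(x^*,x'_j)>0.8\eta^3$ for $j\ne J$.
\end{proof}

\section{Deferred proofs of the lemmas in Appendix~\ref{app:lemmas}}\label{app:deferred}
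\begin{proof}[Proof of Lemma~\ref{lem:pull}]
Normalize $|\alpha|=1$. Let $S$ index the $\min(N,\lfloor D/L^4\rfloor)$ largest entries of $\alpha$ in absolute value. Let $\beta$ equal $\alpha$ off $S$ and $0$ on $S$. Then $\max_i|\beta_i|\le2L^2/\sqrt D$.

\emph{Case 1: $|\beta|\ge1/20$.} Put $e_i=g_i/\sqrt D$. By \eqref{eq:rip} with $h\le2$, we have $|e_i|=1+o(1)$ and $|e_i\cdot e_j|\le C\sqrt{L/D}\le r^{-1/3}$ for $i\ne j$. Let $q=6p+4$. For $l\in\{q-1,q\}$, the off-diagonal absolute row sums of $\Gamma_l=((e_i\cdot e_j)^l)_{ij}$ are at most $1/r$. Hence $\|\Gamma_l-I\|=o(1)$.

Let $w\sim\N(0,I_D)$, let $\mathrm{He}_{q-1}$ be the monic Hermite polynomial, and define
\[
H_i=|e_i|^{q-1}\mathrm{He}_{q-1}\Big(\frac{w\cdot e_i}{|e_i|}\Big),\qquad
\zeta=\sqrt D\sum_i\beta_iH_ie_i,\qquad
P(w)=\sum_i\alpha_i(w\cdot e_i)^q.
\]
Hermite orthogonality gives $\E H_iH_j=\E[H_i(w\cdot e_j)^{q-1}]=(q-1)!\,(e_i\cdot e_j)^{q-1}$. Consequently,
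\begin{gather*}
\E[\zeta\cdot\nabla P(w)]=q!\sqrt D\,\beta^\top\Gamma_q\alpha\ge c\sqrt D,\qquad
\E|\zeta|^2=(q-1)!\,D\,\beta^\top\Gamma_q\beta\le CD,\\
\E(\zeta\cdot e_j)^2\le CD\sum_i\beta_i^2(e_i\cdot e_j)^2\le CL^4.
\end{gather*}
Let $Q=L^{q+3}$. Apply (F2) to the coordinates of $w$ and $\zeta$ and to their inner products with each $e_j$. Outside an event of probability $e^{-cL^2}$,
\[
|w|+|\zeta|\le Q\sqrt D,\qquad\max_j\big(|w\cdot e_j|+|\zeta\cdot e_j|\big)\le Q.
\]
The second moment of $\zeta\cdot\nabla P(w)$ is at most $r^{O(1)}$, so this event contributes $o(1)$ to its mean. Hence some $w$ satisfies both bounds and has $\zeta\cdot\nabla P(w)\ge c\sqrt D$.

The derivative at $0$ of a polynomial of degree at most $q$ is at most $q$ times its maximum modulus on $[-1,1]$ (Bernstein's inequality). So $|P(w+t\zeta)|\ge c\sqrt D$ for some $|t|\le1$. Put $w'=(w+t\zeta)/\sqrt D$. Then $|w'|\le Q$ and $|w'\cdot g_j|\le Q$ for all $j$. For $|a|\le Q$,
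\[
a^q=q(q-1)\int_0^Qb^{q-2}\big[\sigma(a-b)+(-1)^q\sigma(-a-b)\big]\,db.
\]
Substitute $a=w'\cdot g_j$, multiply by $\alpha_j$ and sum. This gives $c\sqrt D\le|P(w+t\zeta)|\le CQ^q\,\pull_G(\alpha)$.

\emph{Case 2: $|\beta|<1/20$.} After replacing $\alpha$ by $-\alpha$ if necessary, the positive part $\alpha^+$ of $\alpha$ on $S$ has norm at least $1/2$. By \eqref{eq:rip}, the Gram matrix of $(g_i)_{i\in S}$ is at least $(D/4)I$. So some $w$ with $|w|\le1$ has $w\cdot g_i=\sqrt D\,\alpha_i^+/2$ for all $i\in S$. Using \eqref{eq:tail} for the indices outside $S$,
\[
\sum_i\alpha_i\sigma(w\cdot g_i-3L)\ge\frac{\sqrt D}{8}-3L\sqrt{|S|}-\frac{\sqrt{2D}}{20}\ge\frac{\sqrt D}{20}.
\]
This neuron has norm at most $4L$, so $\pull_G(\alpha)\ge\sqrt D/(80L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
A neuron costs at least $|a_j||\theta_j|$, with equality after a rescaling that preserves its output. So the output vectors of networks of cost at most $1$ form the compact set
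\[
\mathcal H=\mathrm{conv}\big\{\pm(\sigma(w\cdot g_i+b))_i:\ |w|^2+b^2\le1\big\}.
\]
By the minimax theorem, with $\lambda$ ranging over probability vectors,
\[
\max_{F\in\mathcal H}\min_iy_iF_i=\min_\lambda\pull_G\big((\lambda_iy_i)_i\big)=:\omega>0.
\]
Thus $B_G=1/\omega$, and Carath\'eodory's theorem bounds the number of neurons. Take $\alpha_i=\lambda_iy_i/\omega$, where $\lambda$ is the minimizer of least norm. If $G$ is spread, Lemma~\ref{lem:pull} bounds $|\alpha|$, and $B_G=\ip\alpha y\le\sqrt N|\alpha|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dilute}]
Condition on $(\alpha,Z)$, normalize $|\alpha|=1$, and fix $\theta$. For unit $c\in\R^K$, the variance of $\sum_kc_k\,v\cdot\xi_{ik}$ is $v^\top\Sigma_cv\le\kappa^2|v|^2$. Since images are independent, the Gaussian vector $(v\cdot\xi_{ik})_{i,k}$ has covariance at most $\kappa^2|v|^2I$. As a function of this vector, $\ip\alpha{\paug_\theta}$ has Lipschitz constant at most $(\sum_{i,k}\alpha_i^2/K^2)^{1/2}=K^{-1/2}$. Its mean is $\ip\alpha{\pavg_\theta}$. By (F1), Lemma~\ref{lem:net} applies with $s(\theta)=\kappa|v|/\sqrt K$ and $q=r+d+1\le3d$. For large $C_0$, its additive error is at most $\sqrt{dL/K}/r$.
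\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rich}]
We define a short list of classes that depend only on the inputs. We show that none of them fits the labels, and that a network which is not rich would belong to one of them.

\emph{Step 1: the classes.} Let $\mathcal A$ consist of the sets
\[
\{z\in\R^r:\ z\text{ lies in at most }2\eta m\text{ of }U_1,\dots,U_m\},
\]
where each $U_l$ is a closed halfspace or is empty. Halfspaces have VC dimension $r+1$, so $\mathcal A$ has at most $(2n+1)^{(r+1)m}=e^{\tO(r)}$ traces on $2n$ points. By (F4) and $n\ge r^{1+1/p}$, w.h.p. the fraction of the $z_i$ in each set of $\mathcal A$ is within $1/(4L)$ of its Gaussian measure. Let $\mathcal S$ be the collection of index sets $\{i:z_i\in V\}$, $V\in\mathcal A$, of size at least $n/(2L)$.

Let $\mathcal E$ be a fixed collection of $e^{\tO(r)}$ subspaces of dimension at most $m$, such that every subspace $E$ of dimension at most $m$ has $\|P_E-P_{E'}\|\le\eta$ for some $E'\in\mathcal E$. Here $P_E$ is the orthogonal projection. Such a collection is obtained from a net of orthonormal frames.

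Put $B_1=2\Lambda\sqrt{n/r}$. For $S\in\mathcal S$ and $E'\in\mathcal E$, let $\mathcal C(S,E')$ be the set of restrictions to $S$ of the vectors $B\,\E_\mu[s\paug_\theta]$, over all balanced networks with
\begin{equation}\label{eq:class}
B\le B_1,\qquad\E_\mu|v|\le\eta,\qquad\mu\{u\cdot z_i+b\ge\eta,\ \dist(u,E')\ge2\eta\}\le3\eta\quad\text{for all }i\in S.
\end{equation}

\emph{Step 2: their Rademacher averages.} Apply Lemma~\ref{lem:dilute} to an independent sign vector $\epsilon$, with the exponent $A$ large. By Markov's inequality, w.h.p. over the inputs the failure probability over $\epsilon$ is at most $r^{-A/2}$. All quantities are bounded by $r^{O(p)}$, so
\begin{equation}\label{eq:rad1}
\Rad\big\{\pm(\paug_\theta-\pavg_\theta):|\theta|=1\big\}\le C\sqrt{ndL/K}.
\end{equation}
This bound persists on every $S$. Fix inputs for which \eqref{eq:rad1}, Step 1 and Lemma~\ref{lem:spread} hold. Fix $(S,E')$, and restrict all vectors to $S$.

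Let $\phi'_\theta(i)=\sigma(P_{E'}u\cdot z_i+b)$. We have
\[
|\pavg_\theta-\phi^0_\theta|\le|v|\sqrt n,\qquad|\phi^0_\theta-\phi'_\theta|\le3\sqrt n\,\dist(u,E'),\qquad|\phi'_\theta|\le4\sqrt n.
\]
The family $\phi'_\theta$ has at most $m+1$ parameters, and the others have at most $r+2$. By Hoeffding's inequality and Lemma~\ref{lem:net}, w.h.p. over $\epsilon$, every unit $\theta$ satisfies
\begin{align}
|\ip\epsilon{\pavg_\theta-\phi^0_\theta}|&\le C\sqrt{rL}\,\big(|v|\sqrt n+1\big),\label{eq:r2}\\
|\ip\epsilon{\phi^0_\theta}|&\le C\sqrt{rL}\,\big(\sqrt n\,\dist(u,E')+1\big)+C\sqrt{mLn},\label{eq:r3}\\
|\ip\epsilon{\phi^0_\theta}|&\le C\sqrt{rL}\,\big(|\phi^0_\theta|+1\big).\label{eq:r4}
\end{align}
Call $\theta$ \emph{far} if $\dist(u,E')\ge2\eta$, and let $N_\theta=\#\{i\in S:u\cdot z_i+b\ge\eta\}$. Splitting these indices according to whether $|u\cdot z_i|>3L$, and using \eqref{eq:tail}, we get
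\[
|\phi^0_\theta|^2\le\eta^2n+(3L+1)^2N_\theta+8r.
\]
Condition \eqref{eq:class} gives $\E_\mu[N_\theta\mathbf 1_{\rm far}]\le3\eta n$. Hence $\E_\mu[|\phi^0_\theta|\mathbf 1_{\rm far}]\le C(L\sqrt{\eta n}+\sqrt r)$.

Now use \eqref{eq:r4} for far neurons and \eqref{eq:r3} for the others, and add \eqref{eq:rad1} and \eqref{eq:r2}. The exceptional $\epsilon$ contribute at most $1$. We obtain
\begin{align*}
\Rad\,\mathcal C(S,E')&\le CB_1\Big(\sqrt{ndL/K}+\sqrt{mLn}+L^{3/2}\sqrt{\eta nr}+r\sqrt L\Big)\\
&\le C\Lambda n\Big(\sqrt{\frac{dL}{rK}}+\sqrt{\frac{mL}r}+L^{3/2}\sqrt\eta+\sqrt{\frac{rL}n}\Big)\le\frac{Cn}{L^{3/2}}<\frac{|S|}4.
\end{align*}
The labels are independent of the inputs. By Lemma~\ref{lem:sauer} and a union bound, except with probability $e^{\tO(r)-n/(16L)}$, no class $\mathcal C(S,E')$ contains an $F$ with $y_iF_i\ge1$ for all $i\in S$.

\emph{Step 3: a network that is not rich.} Suppose that a network as in the lemma has $\Pr_z[q_E(z)<\eta]>1/L$ for some $E$ of dimension at most $m$. Sample $m$ independent neurons from $\mu$, and let $\hat q(z)$ be the empirical version of $q_E(z)$. For each $z$, Hoeffding's inequality gives $\Pr[|\hat q(z)-q_E(z)|>\eta]\le2e^{-2L^2}$. So there is a sample for which $|\hat q-q_E|\le\eta$ at every $z_i$ and also on a set of Gaussian measure at least $1-1/r$.

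The set $V=\{\hat q\le2\eta\}$ belongs to $\mathcal A$ and has measure at least $1/L-1/r$. By Step 1, $S=\{i:z_i\in V\}$ belongs to $\mathcal S$. Moreover $q_E(z_i)\le3\eta$ for $i\in S$. Choose $E'\in\mathcal E$ with $\|P_E-P_{E'}\|\le\eta$. For $|u|\le1$, the inequality $\dist(u,E')\ge2\eta$ implies $\dist(u,E)\ge\eta$. So the network satisfies \eqref{eq:class}. Since it fits, the vector $F_i=\frac1K\sum_kf(x_{ik})$, $i\in S$, lies in $\mathcal C(S,E')$ and has $y_iF_i\ge1$. This contradicts Step 2.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Sample $\theta_1,\dots,\theta_m$ from $\mu$, independently of each other and of the contents. Let $E_l=\mathrm{span}(u_1,\dots,u_l)$. Call $l$ \emph{useful} if $u_l\cdot z+b_l\ge\eta$ and $\dist(u_l,E_{l-1})\ge\eta$, and let $I_l$ be the indicator of this event. We exclude three events.

\emph{Fewer than $L^2$ indices are useful.} Given $z$ and the earlier samples, $I_l$ has mean $q_{E_{l-1}}(z)$. Hence $\exp\big(\sum_{l\le t}(q_{E_{l-1}}(z)/2-I_l)\big)$ is a supermartingale in $t$. Since $q_{E_{l-1}}\ge q_{E_m}$, Markov's inequality gives
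\[
\Pr\Big[\sum_lI_l<L^2,\ q_{E_m}(z)\ge\eta\Big]\le e^{L^2-\eta m/2}\le e^{-L^2}.
\]
The subspace $E_m$ is independent of $z$, so richness gives $\Pr[q_{E_m}(z)<\eta]\le1/L$. The first event thus has probability at most $1/L+e^{-L^2}$.

\emph{At least $L^2$ indices are useful, and some $j$ has $|u_l\cdot(z-z'_j)|\le\eta/10$ for all useful $l$.} Condition on $z$ and the sampled neurons. For useful $l$, the variable $u_l\cdot z'_j$ is Gaussian with variance at least $\eta^2$ given the earlier projections of $z'_j$. It falls in a given interval of length $\eta/5$ with probability less than $1/e$. The second event therefore has probability at most $M'e^{-L^2}$.

\emph{Some $j$ has $\rho_0(z,z'_j)\le\eta^3$, but for the first such $j$ there is an $l$ with $|\phi_{\theta_l}(z,0)-\phi_{\theta_l}(z'_j,0)|>\eta/10$.} Condition on the contents. By Markov's inequality, the third event has probability at most $100m\eta^4\le1/L$.

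Suppose that none of these events occurs and that $\rho_0(z,z'_j)\le\eta^3$ for some $j$. Take the first such $j$. For useful $l$ we have $\phi_{\theta_l}(z,0)\ge\eta$, so $\phi_{\theta_l}(z'_j,0)\ge0.9\eta$. The neuron is then active at both points, and $|u_l\cdot(z-z'_j)|\le\eta/10$. This is the second event, a contradiction. The three probabilities sum to at most $3/L$.
\end{proof}

\end{document}
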